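# WHEN IS A WEIGHT NEEDED? TAILS OF SHOCKS AND UNIQUENESS IN MONOTONE STOCHASTIC DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With unbounded shocks, uniqueness theorems for the Bellman equation restrict the growth of its solutions. We ask what happens if candidates need only have a finite expectation. We consider increasing solutions of monotone programs with nonnegative returns and finite value. Under thin tails, such as the lognormal, and mild conditions on technology and aggregator, every number above the true value at an interior state is taken there by a continuous solution. Under regularly varying tails and additive returns, the value function is the only solution in multisector models with diminishing returns and full depreciation, and in the Cobb–Douglas real business cycle model. For concave one sector models with additive returns and independent shocks of Pareto type, we give a necessary and sufficient condition for uniqueness, apart from one borderline case. We also find the weight that Durán (2002) left open for the AK model with persistent productivity.

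**Keywords:** Dynamic programming, Weighted norms, Multiple solutions, Regular variation.

**JEL classification numbers:** C61, O41.

## 1 INTRODUCTION

This paper determines, for several standard growth models with unbounded shocks, whether the Bellman equation identifies the value function when the growth of its solutions is unrestricted. The answer depends on the upper tail of the shocks, and fat tails are the favorable case.

Durán (2002) names two requirements for a candidate solution: its expectation should be finite, and it should be continuous in the current choice. Building on Wessels (1977) and Boyd (1990), he secures both by bounding candidates with a weight whose expected growth is discounted. The solution is then unique among functions bounded by that weight. He notes that weights have to be found case by case, and he reports finding none for the AK model with autoregressive productivity (his example 9).

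Later work has relaxed the conditions on discounting: see Ma, Stachurski and Toda (2022), Toda (2023), and Peng, Stachurski and Yeh (2026). Rincón-Zapatero (2024) allows correlated unbounded shocks and proves uniqueness in a set defined by bounds on a family of seminorms. Uniqueness among all continuous functions is known when the state space is exhausted by invariant compact sets (Rincón-Zapatero and Rodríguez-Palmero (2003); see Matkowski and Nowak (2011) for the stochastic case). Unbounded multiplicative shocks rule out such sets. For these shocks, every uniqueness theorem we know of prescribes the growth of the solution.

We keep Durán's requirement of a finite expectation and drop the weight. Throughout, programs are monotone, returns are nonnegative, and solutions are increasing. Suppose the value is finite and returns are additive. Then for the same technology with diminishing returns, thin tails give a continuum of continuous solutions, while fat tails give exactly one solution. We prove this for multisector models with full depreciation (theorems 1 and 2) and for the Cobb–Douglas real business cycle model (theorem 4). The result on thin tails also covers sustained growth and unbounded non additive aggregators.

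In concave one sector models with independent shocks of Pareto type, uniqueness comes down to a moment condition and a discount condition, one borderline case aside (theorem 3). The discount condition resembles Durán's, with the tail index of the shock in place of the exponent of utility. Theorem 5 treats his example 9.

The reason fat tails help is that rescaling a fat tailed shock changes the expectation of any increasing function by at most a power of the scale. Every solution then has polynomial growth, and diminishing returns lower the exponent until discounting prevails. Under thin tails, by contrast, a prize placed ever farther from the current state disappears from the equation while remaining in its solution.

Section 2 proves the two general theorems and section 3 turns to one sector models. Section 4 discusses related arguments and the limits of the results. The longer proofs are in two appendixes.

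## 2 THIN TAILS AND FAT TAILS

The state is a vector of stocks $s\in S$, where $S$ is a product of $n$ intervals, each equal to $[0,\infty)$ or $(0,\infty)$. The agent picks an action and an investment, $(c,y)\in D(s)\subset\mathbb R^\ell_+\times S$. We write $\Gamma(s)$ for the set of feasible $y$. The next state is $F(z,y)\in S$, where $z\in(0,\infty)^d$ is drawn independently each period from a fixed law. Durán's state $(z,x)$ corresponds to $s=F(z,x)$. Returns are built from an aggregator $W:\mathbb R_+^\ell\times\mathbb R_+\to\mathbb R_+$, called *additive* when $W(c,\lambda)=u(c)+\delta\lambda$.

"Increasing" is meant in the weak sense. We write $|\cdot|$ for the maximum norm, $\mathbf 1$ for the vector of ones, and $\gg$ for strict inequality in every coordinate. The constant $C$ may change from line to line.

**Assumption 1** $F$ and $W$ are continuous and increasing, and $W$ is Lipschitz in $\lambda$ with constant $\delta\in(0,1)$. The correspondence $D$ is continuous with nonempty compact values. If $s\le s'$, each element of $D(s)$ lies below an element of $D(s')$. Every $y\in S$ is feasible at some state. The coordinates of $z$ are independent and have densities with unbounded support.

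This assumption holds throughout. Define

$$Pf(y)=Ef(F(z,y)),\qquad Tf(s)=\sup_{y\in\Gamma(s)}Pf(y),\qquad Mf(s)=\sup_{(c,y)\in D(s)}W(c,Pf(y)).\tag{1}$$

These operators preserve the class of increasing functions $S\to[0,\infty]$, with $W(c,\infty)$ read as a limit. The integrands are increasing in $z$, hence Lebesgue measurable.

A *solution* is an increasing $f:S\to[0,\infty)$ with $Pf$ finite and $f=Mf$. Under free disposal, meaning $D(s)\subset D(s')$ for $s\le s'$, every fixed point of $M$ is increasing. If $f$ is increasing and continuous with $Pf$ finite, then $Pf$ is continuous by dominated convergence, and $Mf$ is continuous by Berge's theorem. A continuous solution therefore meets both of Durán's requirements.

The *value function* is the increasing limit $v=\lim_tM^t0$. A *weight* is a continuous $\psi\ge0$ with $P\psi$ finite and continuous, $M0\le C\psi$, and $\delta T\psi\le\alpha\psi$ for some $\alpha<1$. When a weight exists, $v$ is the value function of Durán (2002).

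Monotone convergence gives $v=Mv$, and every solution lies above $v$. In the additive case $v$ is a solution as soon as it is finite. The Lipschitz property gives

$$f_2\le f_1\le f_2+\phi\quad\Longrightarrow\quad Mf_2\le Mf_1\le Mf_2+\delta T\phi,\tag{2}$$

and hence, for increasing $f\ge0$,

$$M^t0\le M^tf\le M^t0+\delta^tT^tf.\tag{3}$$

We compare expectations through the following standard fact.

**Lemma 1** *If $\Pr(X>x)\le K\Pr(Y>x)$ for all $x\ge R$, then $E[\phi(X);X>R]\le KE[\phi(Y);Y>R]$ for every increasing $\phi\ge0$.*

**Proof:** Each nonempty set $\{x>R:\phi(x)>\lambda\}$ is a half line $(x,\infty)$ with $x\ge R$, or a decreasing limit of such half lines. Apply the hypothesis and integrate over $\lambda>0$. ■

Let $\bar\mu_j(x)=\Pr(z_j>x)$. The tail of $z_j$ is *thin* if $\bar\mu_j(qx)/\bar\mu_j(x)\to0$ as $x\to\infty$, for every $q>1$. It is *fat*, with index $\kappa_j\in(0,\infty)$, if the limit is $q^{-\kappa_j}$. Lognormal, gamma and Weibull tails are thin. Pareto and log-Laplace tails are fat.

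A thin tail has finite moments of all positive orders, and a fat tail has those of order below $\kappa_j$. For a fat tail and $k>\kappa_j$, Potter's bound gives $\bar\mu_j(x/q)\le Cq^k\bar\mu_j(x)$ when $q\ge1$ and $x/q$ is large (Bingham, Goldie and Teugels (1987, theorem 1.5.6)). By monotonicity this extends to all $x>0$ with a larger $C$. If all tails are fat and $k>\sum_j\kappa_j$, lemma 1 applied to one coordinate at a time yields

$$E\phi(qz)\le Cq^kE\phi(z)\qquad\text{for all }q\ge1\text{ and all increasing }\phi\ge0.\tag{4}$$

We begin with multiplicity. The next assumption says that good shocks raise all stocks and that the future matters.

**Assumption 2**

(i) If $y\gg0$, then $F(z,y)\gg0$ for all $z$, and every coordinate of $F(z,y)$ tends to infinity with $\min_jz_j$.

(ii) For $q>1$, each coordinate of $F(qz,y)$ is either zero or strictly larger than that of $F(z,y)$.

(iii) If $s\gg0$, the pairs with $y\gg0$ are dense in $D(s)$.

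(iv) $W(0,\infty)=\infty$.

Appendix A adds a distant prize to the program, adjusts its size to obtain a prescribed value, and proves the following.

**Lemma 2** *Let assumption 2 hold, $s_0\gg0$, and $v(s_0)<\lambda_0<\infty$. There is a sequence of increasing functions $f_N\ge0$ with these properties.*

*(a) $f_N(s_0)=\lambda_0$, the sequences $f_N$ and $Pf_N$ are pointwise bounded, and*

$$f_N(s)\ge W(0,Pf_N(y))\qquad\text{whenever }y\in\Gamma(s).\tag{5}$$

*(b) There is a continuous solution $f$ with $f(s_0)=\lambda_0$, provided that*

$$\lim_{R\to\infty}\limsup_{N\to\infty}E[f_N(F(z,y));|z|>R]=0\qquad\text{for all }y\gg0.\tag{6}$$

Thin tails give (6) when more investment can replace slightly better luck.

**Assumption 3** For each $y\gg0$ there are $q>1$ and $y'\in S$ with $F(qz,y)\le F(z,y')$ for all $z$.

**Theorem 1** *Let assumptions 2 and 3 hold and let all tails be thin. If $s_0\gg0$ and $v(s_0)<\infty$, then every real $\lambda_0>v(s_0)$ is the value at $s_0$ of a continuous solution.*

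**Proof:** Fix $y\gg0$ and take $q,y'$ from assumption 3. Let $\varepsilon_j(R)=\sup_{x\ge R}\bar\mu_j(x)/\bar\mu_j(x/q)$, which tends to zero as $R\to\infty$. Apply lemma 1 to $z_j$ and $qz_j$ with the other coordinates fixed. By monotonicity,

$$E[f_N(F(z,y));z_j>R]\le\varepsilon_j(R)\,Ef_N(F(qz,y))\le\varepsilon_j(R)\,Pf_N(y').$$

The sequence $Pf_N(y')$ is bounded. Summing over $j$ gives (6). ■

The theorem holds however small $\delta$ is, and even if $u$ is bounded. It also applies to Durán's non additive aggregator $\log(\eta+c+\lambda)$, $\eta>1$.

For uniqueness we impose diminishing returns and let the shocks act on whole stocks.

**Assumption 4** There are $\tau\in(0,1)$ and $L\ge1$ such that, for all $q\ge1$ and all $s,y,z$,

$$\Gamma(qs)\subset q\Gamma(s),\qquad F(z,qy)\le q^\tau F(z,y),\qquad qF(z,y)\le F(qz,y)\le q^LF(z,y).$$

**Theorem 2** *Let assumption 4 hold, let $W$ be additive, and let all tails be fat. If $v$ is finite, it is continuous and it is the only solution.*

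**Proof:** Say that an increasing $\phi\ge0$ has *order* $k$ if $\phi(qs)\le Cq^k\phi(s)$ for all $s$ and all $q\ge1$. By the condition on $\Gamma$, any order of $P\phi$ is an order of $T\phi$. If $\phi$ has order $k$, then

$$P\phi(qy)\le E\phi(q^\tau F(z,y))\le Cq^{\tau k}P\phi(y),$$

so $T\phi$ has order $\tau k$.

Take any $\varepsilon>0$ with $E|z|^{L\varepsilon}<\infty$. The function $\omega(s)=\max(1,|s|)^\varepsilon$ has order $\varepsilon$. Since $F(z,y)\le\max(1,|z|)^LF(\mathbf 1,y)$, the number $T\omega(\mathbf 1)$ is finite. As $T\omega$ has order $\tau\varepsilon$, we get $T\omega\le C\omega^\tau\le\omega+C$. Hence

$$T^t\omega\le\omega+Ct.\tag{7}$$

Now let $f$ be a solution. Additivity gives $\delta Tf\le f$, so every $T^jf$ is finite. By assumption 4 and (4),

$$Pf(qy)\le Ef(F(qz,y))\le Cq^kPf(y).$$

Thus $Tf$ has order $k$, and $T^{j+1}f$ has order $\tau^jk$. Choose $j$ with $\tau^jk\le\varepsilon$. Then $T^{j+1}f\le C\omega$, and (7) shows that $\delta^tT^tf\to0$ uniformly on bounded sets. By (3), $f=v$.

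Taking $f=v$ shows that $v$ is a locally uniform limit of the continuous functions $M^t0$. ■

**Example 1** Consider $d$ sectors in the manner of Long and Plosser (1983), with labor fixed in each sector. The output vector $w$ is divided into consumption $c$ and input bundles $x_i$, with $c+\sum_ix_i\le w$. Sector $i$ obtains effective input $0\le y_i\le k_i(x_i)$. Each $k_i$ is continuous, increasing, homogeneous of degree one, and positive on positive bundles. It need not be concave.

Productivity and output follow $a_i'=z_ia_i^\gamma$ and $w_i'=a_i'y_i^\rho$, with $\gamma,\rho\in(0,1)$. Measure productivity by $e_i=a_i^{1/(1-\rho)}>0$ and carry it unchanged in the investment vector. Then

$$F_i(z,e,y)=\big(z_i^{1/(1-\rho)}e_i^\gamma,\ z_ie_i^{\gamma(1-\rho)}y_i^\rho\big).$$

With additive returns, assumptions 2 to 4 hold, with $\tau=\rho+\gamma(1-\rho)$ and $L=1/(1-\rho)$. If $u(c)\le C(1+|c|^\theta)$ and $E|z|^{L\theta}<\infty$, then $v\le\sum_t\delta^tT^tM0<\infty$ by (2) and (7).

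With lognormal shocks this economy has a continuum of solutions. Now mix the law of each shock with an arbitrarily small Pareto component of index above $L\theta$. Exactly one solution remains.

## 3 DURABLE CAPITAL AND SUSTAINED GROWTH

Assumption 4 excludes both undepreciated capital and constant returns. We now allow for them in one sector, with a scalar shock whose tail is $\bar\mu$. In all programs of this section saving everything is feasible, so $T=P$ on increasing functions.

First let $S=[0,\infty)$ and

$$D(w)=\{(c,y)\ge0:c+y\le w\},\qquad F(z,y)=zp(y)+g(y).$$

Here $p,g\ge0$ are continuous, increasing and concave, with $g(0)=0$ and $p(y)>0$ for $y>0$. Let $A$ and $B$ be the limits of $p(y)/y$ and $g(y)/y$ at infinity. Disposal is free, and parts (i) to (iii) of assumption 2 hold.

A fat tail is of *Pareto type* if

$$\bar\mu(x)\sim Cx^{-\kappa}(\log x)^\beta\tag{8}$$

for some $C,\kappa>0$ and $\beta\in\mathbb R$. In that case

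$$\Pr(F(z,y)>x)\sim p(y)^\kappa\bar\mu(x)\qquad\text{for }y>0.\tag{9}$$

By lemma 1, for $y>0$ and increasing $\phi\ge0$, the expectation $P\phi(y)$ is finite if and only if $E\phi(z)$ is. The condition for uniqueness will be

$$Ep(z)^\kappa<\infty\qquad\text{and}\qquad\delta E(Az+B)^\kappa<1.\tag{10}$$

It allows a single expectation to control all later ones. The proof of the next lemma is in appendix B.

**Lemma 3** *Under (8) and (10) there is $r<1/\delta$ with the following property. For each $w>0$ there is $C$ such that $P^t\phi(w)\le Cr^tE\phi(z)$ for all $t\ge0$ and all increasing $\phi\ge0$.*

**Theorem 3** *Consider the program above with a shock of Pareto type.*

*(a) Suppose (10) holds and $EW(z,0)<\infty$. Then $v$ is continuous and is the only solution. For every increasing $f\ge0$ with $Ef(z)<\infty$, the iterates $M^tf$ converge to $v$ geometrically, uniformly on bounded sets.*

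*(b) Suppose $W$ is additive and (10) fails, and exclude the case in which both $A=0$ and $\delta B^\kappa=1$. If $w_0>0$ and $v(w_0)<\infty$, every real $\lambda_0>v(w_0)$ is the value at $w_0$ of a continuous solution.*

**Proof:** (a) We have $M0(w)=W(w,0)$, and (2) gives $M^t0\le M^{t+1}0\le M^t0+\delta^tP^tM0$. By lemma 3, $v$ and $Pv$ are finite, and $M^t0\to v$ geometrically, uniformly on bounded sets. So $v$ is a continuous solution. Lemma 3 and (3) give the convergence of $M^tf$. Any solution has $Ef(z)<\infty$ and therefore equals $v$.

(b) We verify (6) for the sequence of lemma 2. By (5), $f_N\ge\delta Pf_N$.

Suppose first that $A=0$ and $\delta B^\kappa>1$. Then $B>1$, and $\delta B^k=1$ for some $k\in(0,\kappa)$. Since $F(z,y)\ge By$, we have $f_N(B^jw_0)\le\delta^{-j}\lambda_0$. Thus $f_N(w)\le C(1+w^k)$ uniformly in $N$, and (6) follows from $Ez^k<\infty$.

In the remaining cases,

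$$\sum_{t\ge0}\delta^tP^t(p^\kappa)=\infty\qquad\text{on }(0,\infty).\tag{11}$$

Indeed, if $Ep(z)^\kappa=\infty$, the term $t=1$ is infinite. Otherwise $A>0$ and $\delta E(Az+B)^\kappa\ge1$. Concavity gives $p(y)\ge Ay$ and $F(z,y)\ge(Az+B)y$, so every term is at least $(Ay)^\kappa$.

Suppose (6) fails at some $y_1>0$. Along a subsequence there are $\varepsilon>0$ and $R_N\to\infty$ with

$$E[f_N(F(z,y_1));F(z,y_1)>R_N]\ge\varepsilon.$$

By (9) and lemma 1, for every $y>0$,

$$\liminf_NE[f_N(F(z,y));F(z,y)>R_N]\ge\varepsilon\,p(y)^\kappa/p(y_1)^\kappa.$$

Let $f_*=\liminf_Nf_N$ along this subsequence. It is finite by lemma 2(a). Apply Fatou's lemma on the events $F(z,y)\le R_N$ and add the last inequality. This gives

$$f_*\ge\delta Pf_*+\delta\varepsilon\,p^\kappa/p(y_1)^\kappa\qquad\text{on }(0,\infty).$$

Iteration contradicts (11). ■

**Example 2** Take additive returns and suppose the value is finite.

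- For the technologies $zy$ and $zy+y^\rho$, $0<\rho<1$, of Durán's examples 2 and 5, the solution is unique if and only if $\delta Ez^\kappa<1$. This moment is finite exactly when $\beta<-1$.
- For his savings problem $F(z,y)=By+z$, the solution is unique if $\delta B^\kappa<1$ and is not unique if $\delta B^\kappa>1$.
- If $g=0$, $\beta=0$, and $p(y)\sim y/(\log y)^\eta$ with $\eta>0$, the solution is unique if and only if $\eta\kappa>1$, whatever $\delta$ may be. So a vanishing marginal product does not suffice for uniqueness, even with Pareto shocks.

We now make productivity persistent. The state is $(a,w)\in(0,\infty)\times[0,\infty)$, returns are additive, and

$$D(a,w)=\{(c,a,y):c,y\ge0,\ c+y\le w\},\qquad F(z,a,y)=(za^\gamma,\ za^\gamma y^\rho+By),\tag{12}$$

with $0<\gamma<1$. The *real business cycle model* has $0<\rho<1$ and $0\le B<1$. The *persistent AK model* has $\rho=1$ and $B=0$. Both satisfy assumption 2. They satisfy assumption 3 because $F(qz,a,y)=F(z,q^{1/\gamma}a,y)$.

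Call a finite increasing $h\ge0$ with $h=\delta Ph$ a *bubble*. Below, $u$ is read as a function of the coordinate $w$.

**Lemma 4** *Consider any additive program of this section.*

*(a) If zero is the only bubble, every solution equals $v$.*

*(b) Let $h\ne0$ be a continuous bubble, and suppose $\bar v=\sum_t\delta^tP^tu$ is finite. Then there are distinct continuous solutions $f_b$, $b\ge0$, with $bh\le f_b\le bh+\bar v$.*

**Proof:** (a) A solution satisfies $f\ge\delta Pf$. So $\delta^tP^tf$ decreases to a limit, which is a bubble by dominated convergence. The limit is therefore zero, and (3) gives $f=v$.

(b) We have $bh\le M(bh)\le bh+u$. By (2),

$$0\le M^{t+1}(bh)-M^t(bh)\le\delta^tP^tu.$$

The iterates increase, uniformly on bounded sets, to a continuous solution $f_b$ within the stated bounds. These solutions are distinct because $\delta^tP^tf_b\to bh$. ■

In the real business cycle model, saving everything gives $w_{t+1}\le w_t+Ca_{t+1}^{1/(1-\rho)}$. Jensen's inequality gives $Ez^{k\gamma^j}\le(Ez^k)^{\gamma^j}$. Hence, if $0<\varepsilon\le1$ and $Ez^{\varepsilon/(1-\rho)}<\infty$,

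$$\sup_tEa_t^{\varepsilon/(1-\rho)}<\infty\qquad\text{and}\qquad Ew_t^\varepsilon=O(t).\tag{13}$$

In particular $v$ is finite for $u(c)=c^\theta$, $0<\theta\le1$, when $Ez^{\theta/(1-\rho)}<\infty$.

**Theorem 4** *In the real business cycle model, suppose $v$ is finite. If the tail is thin, there is a continuum of continuous solutions. If the tail is fat, $v$ is the only solution.*

The first claim is a case of theorem 1. The second is proved in appendix B. Our last result settles Durán's example 9.

**Theorem 5** *In the persistent AK model let $u(c)=c^\theta$ with $0<\theta\le1$, and put $\sigma=\theta/(1-\gamma)$.*

*(a) A weight exists if and only if $\delta Ez^\sigma<1$. In that case, for large $\eta$, one weight is*

$$\psi(a,w)=w^\theta(1+\eta a^{\gamma\sigma}).$$

*(b) Suppose $\delta Ez^\sigma<1$ and the shock is of Pareto type. If $\delta Ez^\kappa<1$, then $v$ is the only solution. Otherwise there is a continuum of continuous solutions.*

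**Proof:** (a) Since $\theta+\gamma\sigma=\sigma$,

$$P\psi(a,y)=y^\theta\big(a^{\gamma\theta}Ez^\theta+\eta a^{\gamma\sigma}Ez^\sigma\big).$$

Choose $\alpha\in(\delta Ez^\sigma,1)$. Because $0<\theta<\sigma$, for large $\eta$ we have

$$\delta a^{\gamma\theta}Ez^\theta\le\alpha+\eta(\alpha-\delta Ez^\sigma)a^{\gamma\sigma}\qquad\text{for all }a.$$

This gives $\delta T\psi\le\alpha\psi$. The other properties of a weight are immediate.

Conversely, save everything from $(1,1)$. Any weight gives $\delta^tEw_t^\theta\le C\alpha^t$, while

$$Ew_t^\theta=\prod_{j=1}^tEz^{\sigma(1-\gamma^j)}.$$

The factors tend to $Ez^\sigma\in(0,\infty]$, so $\delta Ez^\sigma\le\alpha<1$.

(b) By (a), $\bar v$ and $v$ are finite. The index $\xi(a,w)=a^\gamma w^{1-\gamma}$ satisfies $\xi(F(z,s))=z\xi(s)$. If $\delta Ez^\kappa\ge1$, continuity of moments gives $k\in(0,\kappa]$ with $\delta Ez^k=1$. Then $\xi^k$ is a bubble, and lemma 4(b) applies.

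Now let $\delta Ez^\kappa<1$ and let $h$ be a bubble. Since $F(z,2s)\le F(4z,s)$, inequality (4) gives a constant $K$ with $h(2s)\le Kh(s)$ for all $s$.

Take two states $s,\tilde s$ with the same positive index, and save everything from both under the same shocks. The indexes stay equal, and $a_t/\tilde a_t=(a/\tilde a)^{\gamma^t}$. Both coordinate ratios are thus deterministic and tend to one. For large $t$ we have $s_t\le2\tilde s_t$, so

$$h(s)=\delta^tEh(s_t)\le K\delta^tEh(\tilde s_t)=Kh(\tilde s).$$

Let $\phi(x)=h(1,x^{1/(1-\gamma)})$. Then $E\phi(z)\le KEh(z,z)=KPh(1,1)<\infty$. Moreover, when $\xi(s)>0$,

$$h(s)\le K\delta^tE\phi(\xi(s)z_1\cdots z_t).$$

The right side tends to zero by lemma 3 with $p(y)=y$ and $g=0$. By monotonicity $h=0$ everywhere, and lemma 4(a) applies. ■

Thus persistence changes the discount factors for which a weight exists. It does not change the threshold $1/Ez^\kappa$ below which the weight can be dropped from the uniqueness statement.

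## 4 SOME COMMENTS

The extra solutions can prescribe very poor behavior.

**Example 3** Let $F(z,y)=zy^\rho$ with $0<\rho<1$ and $\log z$ standard normal, and let $u(c)=c^\theta$. Then $\bar v$ is finite by (7). Define $\nu>0$ by $\rho^\nu=\delta$, and set

$$h(w)=\int_0^\infty w^k\exp\Big(-\frac{k^2}{2(1-\rho^2)}\Big)k^{\nu-1}\,dk.$$

This function comes from the martingales for autoregressions in Novikov and Kordzakhia (2008, proposition 1). The substitution $k\mapsto\rho k$ shows that it is a bubble.

If $(c,y)$ attains the maximum for the solution $f_b$ at $w$, lemma 4(b) gives $bh(w)\le\bar v(w)+bh(y)$. Since $h$ is strictly increasing, prescribed consumption tends to zero at every state as $b\to\infty$. Yet the Bellman equation holds exactly, and every moment of wealth stays bounded over time under every feasible plan.

Uniqueness is not monotone in the size of the tail. Suppose, outside assumption 1, that the shock in the real business cycle model is bounded. Every state then lies below some $\bar s$ with $F(z,\bar s)\le\bar s$ for all possible $z$, so bubbles vanish. This is the familiar argument by invariant sets. Bounded shocks and fat tailed shocks therefore both give uniqueness, while the lognormal specification between them does not.

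Several ideas used above have earlier sources. Solutions of $h=\delta Ph$ are the intrinsic bubbles of Froot and Obstfeld (1991). For the AK model with independent shocks this linear equation is a convolution equation, whose positive solutions were described by Deny (1960). Lemma 2 adapts to a nonlinear equation the device of sending a source to infinity, used for nonnegative matrices by Harris (1957) and Pruitt (1964). Lemma 3 is a version, for concave recursions, of Kesten's bound for convolution powers; see Chover, Ney and Wainger (1973), and Grey (1994) for affine recursions.

Rincón-Zapatero (2024) treats endogenous growth with correlated unbounded shocks by another method. The contribution of theorem 5(a) is the explicit weight and the exact range in which one exists. Bloise, Le Van and Vailakis (2024) trace multiple values to multiple recursive utilities. Our results identify conditions on the shocks under which multiplicity does and does not occur.

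Some cases remain open. The uniqueness results do not cover several durable capital goods. We have not treated mixtures of thin and fat coordinates, tails that are neither thin nor fat, or the borderline case in theorem 3(b). With persistent productivity, monotonicity in $a$ is a real restriction on solutions, although it places no limit on their growth. Finally, as in Durán (2002), returns are bounded from below.

## A SOLUTIONS WITH A PRESCRIBED VALUE

**Proof of lemma 2:**

*Step 1: the sequence.* For integers $N>|s_0|$ let $\chi_N(s)=\min\{1,(|s|-N)^+\}$. Let $M_N$ be the operator $M$ with $W(c,\lambda)$ replaced by $W(c\wedge N\mathbf 1,\lambda)$, where $\wedge$ is the coordinatewise minimum.

For $b\ge0$, the map $f\mapsto M_Nf+b\chi_N$ is a contraction of modulus $\delta$ on the bounded, continuous, increasing, nonnegative functions. Its fixed point $f_{N,b}$ is Lipschitz in $b$ for the supremum norm, and $f_{N,0}=\lim_tM_N^t0\le v$.

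Choose $y_0\in\Gamma(s_0)$ with $y_0\gg0$. By assumption 2(i) and the unbounded supports, $\Pr(F(z,y_0)\ge s)>0$ for every $s$. In particular $P\chi_N(y_0)>0$, so

$$f_{N,b}(s_0)\ge W(0,bP\chi_N(y_0))\to\infty\qquad\text{as }b\to\infty.$$

We can therefore choose $b$ with $f_{N,b}(s_0)=\lambda_0$. Call this function $f_N$. It satisfies (5). Since $D(s)$ is compact,

$$f_N(s)=Mf_N(s)\qquad\text{for each }s\text{ and all large }N.\tag{14}$$

By (5) at $s_0$ and assumption 2(iv), the sequence $Pf_N(y_0)$ is bounded. Monotonicity gives

$$f_N(s)\Pr(F(z,y_0)\ge s)\le Pf_N(y_0),$$

so $f_N(s)$ is bounded for each $s$. Every $y$ is feasible somewhere, so (5) now bounds $Pf_N(y)$ for each $y$. This proves (a).

*Step 2: a limit.* Pass to a subsequence that converges at every rational vector $x\gg0$, with limit $f^\circ(x)$. Define

$$f(s)=\inf\{f^\circ(x):x\gg s,\ x\text{ rational}\}.$$

This function is finite, increasing and upper semicontinuous.

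Call $s$ *regular* if $f(qs)\to f(s)$ as $q\uparrow1$. At a regular point $f$ is continuous, because for each $q<1$ all nearby states lie above $qs$. If $s$ is regular and $s\gg0$, then $f_N(s)\to f(s)$. To see this, compare $s$ with rational vectors just above it and with rational vectors strictly between $qs$ and $s$.

For every $y\in S$, the state $F(z,y)$ is almost surely regular. Indeed, fix $z$. If $q'<q$, assumption 2(ii) gives $F(q'z,y)\le\eta F(qz,y)$ for some $\eta<1$. So $F(qz,y)$ is regular wherever the increasing function $q\mapsto f(F(qz,y))$ is left continuous. The exceptional shocks form a Borel set that meets each ray in a countable set. This set is Lebesgue null.

*Step 3: the equation.* Assume (6) and let $y\gg0$. By step 2, $f_N(F(z,y))\to f(F(z,y))$ almost surely. The convergence is bounded on $|z|\le R$, by (a) and monotonicity. Together with (6) this gives $Pf_N(y)\to Pf(y)<\infty$.

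By monotonicity $Pf$ is finite on all of $S$. It is continuous by almost sure regularity and dominated convergence, with $f(F(z,y+\mathbf 1))$ as a bound near $y$. Hence $Mf$ is continuous.

Fix $s\gg0$. Assumption 2(iii) gives $\liminf_NMf_N(s)\ge Mf(s)$. For the reverse inequality, take maximizers $(c_N,y_N)$ and any subsequence along which they converge to some $(c,y)\in D(s)$. For every $\varepsilon>0$,

$$\limsup_NPf_N(y_N)\le Pf(y+\varepsilon\mathbf 1).$$

Letting $\varepsilon\to0$ gives $\limsup_NMf_N(s)\le Mf(s)$.

By (14), $f_N(s)\to Mf(s)$ for every $s\gg0$. In particular $f^\circ=Mf$ at positive rational vectors. Since $Mf$ is continuous and increasing, $f=Mf$ on $S$. Finally, $f(s_0)=\lim_Nf_N(s_0)=\lambda_0$. ■

## B TWO ESTIMATES UNDER FAT TAILS

**Proof of lemma 3:** Let $m=E(Az+B)^\kappa$ and choose $r$ with $\max(1,m)<r<1/\delta$. Let $z'$ be an independent copy of $z$. We claim that, for some $R\ge1$,

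$$\limsup_{x\to\infty}\frac{\Pr(F(z,z')>x,\ z'>R)}{\bar\mu(x)}<r.\tag{15}$$

Put $G=p(1)+g(1)$. By concavity $p(y)$ and $g(y)$ are at most $Gy$ for $y\ge1$. We cover the event in (15) by three parts.

*First part: $z\le R$.* For $\varepsilon>0$ there is $C_\varepsilon$ with $F(z,y)\le(Az+B+\varepsilon)y+C_\varepsilon$ for all $y$ and all $z\le R$. The probability is at most

$$E\Big[\bar\mu\Big(\frac{x-C_\varepsilon}{Az+B+\varepsilon}\Big);z\le R\Big].$$

Divide by $\bar\mu(x)$, use bounded convergence, and then let $\varepsilon\to0$. This part contributes at most $m$ to (15).

*Second part: $z>R$ and $g(z')>x/2$.* The probability is at most $\bar\mu(R)\bar\mu(x/(2G))$. This part contributes at most $(2G)^\kappa\bar\mu(R)$.

*Third part: $z>R$ and $zp(z')>x/2$.* Since $p(y)/y$ decreases, $z<z'$ implies $zp(z')\le z'p(z)$. By symmetry the probability is at most

$$2\Pr\big(z\ge z'>R,\ zp(z')>x/2\big).$$

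On this event $Gz^2>x/2$, so $z$ exceeds

$$\zeta=\max\Big\{\frac{x}{2p(z')},\sqrt{\frac{x}{2G}}\Big\}.$$

For large $x$ we have $\sqrt{x/(2G)}\le\zeta\le x/(2p(1))$. So $\log\zeta$ is comparable to $\log x$, uniformly in $z'\ge1$. Then (8) gives $\bar\mu(\zeta)\le Cp(z')^\kappa\bar\mu(x)$. This part contributes at most $CE[p(z')^\kappa;z'>R]$, with $C$ independent of $R$.

The last two contributions vanish as $R\to\infty$, which proves (15).

Now let $w_0=w$ and $w_{t+1}=F(z_{t+1},w_t)$. Put

$$K_t=\sup_{x\ge0}\frac{\Pr(w_t>x)}{\bar\mu(x)},\qquad\pi_x(y)=\Pr(F(z,y)>x).$$

Then $K_0\le1/\bar\mu(w)$, and $\pi_x$ is increasing. By lemma 1, (9) and (15), there is $x_0$, independent of $t$, such that for $x\ge x_0$

$$\Pr(w_{t+1}>x)\le\pi_x(R)+K_tE[\pi_x(z');z'>R]\le(C+rK_t)\bar\mu(x).$$

For $x<x_0$ the ratio defining $K_{t+1}$ is at most $1/\bar\mu(x_0)$. Thus $K_{t+1}\le C+rK_t$, and $K_t\le Cr^t$ because $r>1$. Lemma 1 with threshold zero gives $E\phi(w_t)\le K_tE\phi(z)$. ■

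**Proof of theorem 4:** Let the tail be fat with index $\kappa$, and let $h$ be a bubble. By lemma 4(a) it suffices to show that $h=0$. The shock does not act on undepreciated capital, so we first remove that term at the cost of constant factors.

Let $\hat z$ have the law of $z$ conditional on $z>1$. For increasing $\phi\ge0$,

$$E\phi(z)\le E\phi(\hat z)\le CE\phi(z).$$

Hence (4) also holds for $\hat z$. Fix its exponent $k\in(\kappa,\kappa/\gamma)$. For increasing functions on $[1,\infty)^2$ define

$$Q\phi(a,w)=E\phi(\hat za^\gamma,\hat za^\gamma w^\rho),\qquad H\phi(a,w)=E\phi(\hat za^\gamma,w).$$

Steps 1 to 3 take place on $[1,\infty)^2$. There $Qh\le CPh\le Ch$, and $Hh(a,w)\le Qh(a,w^{1/\rho})<\infty$.

*Step 1: an upper bound.* With $a'=za^\gamma$,

$$a'w^\rho+Bw\le\max\{w,\ a'w^\rho/(1-B)\}.$$

Using (4) with $q=1/(1-B)$, we obtain

$$h\le\delta Hh+CQh.\tag{16}$$

For $t\ge1$ we can write $H^t\phi(a,w)=E\phi(\hat z_1Y_ta^{\gamma^t},w)$, where $Y_t=\prod_{j=2}^t\hat z_j^{\gamma^{j-1}}\ge1$ and the $\hat z_j$ are independent copies of $\hat z$. Since $\gamma k<\kappa$, Jensen's inequality gives

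$$EY_t^k\le(E\hat z^{\gamma k})^{1/(1-\gamma)}<\infty.$$

Apply (4) conditionally on $Y_t$ and use $a^{\gamma^t}\le a^\gamma$. This gives $H^t\phi\le CH\phi$, with $C$ independent of $t$ and $\phi$. Iterating (16) now yields

$$h\le C(Qh+HQh).$$

*Step 2: a lower bound.* Suppose $B>0$ and put $\tilde w=\max(1,Bw)$. When $z>1$, the next state is at least $(za^\gamma,\tilde w)$, so $Hh(a,\tilde w)\le Ch(a,w)$. Since $w\le\tilde w/B$, inequality (4) gives $Qh(a',w)\le CQh(a',\tilde w)$ for all $a'\ge1$. Therefore

$$HQh(a,w)\le CHQh(a,\tilde w)\le CHh(a,\tilde w)\le Ch(a,w).$$

Thus $h$ lies between two positive multiples of $Vh$, where $V=Q+HQ$. If $B=0$, the same holds with $V=Q$, directly from $h=\delta Ph$.

*Step 3: lowering the exponent.* Write $q\circ(a,w)=(q^{1-\rho}a,qw)$. Say now that $\phi$ has order $k'$ if $\phi(q\circ s)\le Cq^{k'}\phi(s)$ for all $q\ge1$ and $s\in[1,\infty)^2$. Put $\tau=\rho+\gamma(1-\rho)\in(\gamma,1)$.

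Replacing $s$ by $q\circ s$ multiplies the two arguments of $\phi$ in $Q\phi$ by $q^{\gamma(1-\rho)}$ and $q^\tau$. Both factors are at most $q$, so $Qh$ has order $k$ by (4). They are also at most the factors of the dilation by $q^\tau$, so $Q$ turns order $k'$ into order $\tau k'$. The operator $H$ preserves orders.

It follows that $Vh$, and hence $h$, has order $k$. Repeating the argument shows that $h$ has order $\tau^jk$ for every $j$.

*Step 4: conclusion.* By monotonicity, for every $\varepsilon>0$,

$$h(a,w)\le C_\varepsilon\max\{1,a^{1/(1-\rho)},w\}^\varepsilon\qquad\text{on all of }S.$$

Take $\varepsilon<\min\{1,(1-\rho)\kappa\}$. Then (13) gives $h(s)=\delta^tEh(a_t,w_t)=O(t\delta^t)$, so $h=0$. ■
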